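# Beyond Twice the Horizon: The Sample Complexity of Forecasting Network Cascades

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ribeiro, Hoang and Singh showed that unbiased forecasts of heavy-tailed Poisson cascades break down beyond twice the observed horizon. Their bound concerns neither biased forecasts nor cascades that spread along edges. *Is twice the horizon a real barrier for epidemics on networks?* We answer this question for discrete-time independent cascades on $V$ nodes with arbitrary, unknown, symmetric transmission probabilities. The data are complete message logs of the first $T$ rounds of cascades with uniformly random seeds. We assume that the size at round $H$ has a known scale $m$, and that some moment of order greater than one is bounded on that scale.

Fix $T$, $H$ and a small relative error, let $M=V/m$ be large, and let $m\ge\log^3M$. Forecasting the mean size takes $\Theta(\sqrt M)$ cascades if $T<H\le 2T$. It takes $\Theta(V/(\log M)^{1/d})$ cascades if $2dT<H\le2(d+1)T$ with $d\ge1$. The lower bounds hold for every forecaster. Thus the cost becomes nearly linear just beyond $2T$, rises again at every even multiple of $T$, and yet stays sublinear. We also obtain tight bounds for higher moments, under correspondingly higher moment assumptions, and for the whole size distribution beyond $2T$.

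**Keywords:** Cascade Forecast; Sample Complexity; Independent Cascades

## 1. INTRODUCTION

Cascades on social networks are usually observed for less time than we care about. A campaign has run for a few rounds, and we want to know how many people a typical seed will reach later. Fitting a transmission model first is expensive, because a network on $V$ nodes has about $V^2/2$ unknown probabilities.

Ribeiro, Hoang and Singh [17] proposed to forecast cascade statistics directly from data. They also found a limit. For mixtures of Poisson processes with heavy-tailed sizes, observed on $[0,T]$, the error of any unbiased forecast of the mean size explodes beyond time $2T$, and does so more severely as the system grows. They call this a big data paradox.

That result leaves the case of network processes open. Poisson arrivals do not travel along edges. Moreover, in the related problem of unseen species, the same factor of two disappears once bias is allowed [15]. So *how much data does it take to forecast an epidemic on an unknown network beyond the observed horizon, by any method?*

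### Contributions

We answer this question up to constant factors for the independent cascade process [12] with symmetric probabilities. Seeds are uniformly random. A record lists every message of the first $T$ rounds, including messages to nodes that are already infected.

Let $m$ be the scale of the cascade size at round $H$, and put $M=V/m$. Assume the moment condition of Definition 2.3, with $M$ large and $m\ge\log^3M$. For fixed $T$, $H$ and a small fixed relative error, the worst-case cost of forecasting the mean size is as follows.

| Horizon | Number of cascades |
|---|---|
| $H\le T$ (sample mean) | $O(1)$ |
| $T<H\le2T$ | $\Theta(\sqrt M)$ |
| $2T<H\le4T$ | $\Theta(V/\log M)$ |
| $2dT<H\le2(d+1)T$, $d\ge1$ | $\Theta(V/(\log M)^{1/d})$ |

For example, suppose that we observe three rounds and that cascades reach about $V^{0.9}$ nodes by the target round.

- Forecasting round six takes about $V^{0.05}$ cascades.
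- Forecasting round seven takes about $V/\log V$ cascades.

Our algorithm estimates no transmission probability. It splices short cascades into long ones, and then corrects for the splices that the sample has missed. The correction rests on Lemma 4.2: however they overlap, connections that need at most $d$ sampled nodes behave exactly like a random number of disjoint connections that need $d$ nodes each.

### Outline

Section 2 defines the problem and Section 3 gives the algorithm. Section 4 states and proves the main theorem. Section 5 treats the size distribution and shows that symmetry and node identities are needed. Section 6 reviews related work and Section 7 concludes.

## 2. DEFINITIONS

**DEFINITION 2.1. [Cascade Process]** A network has $V$ nodes and probabilities $p_{xy}=p_{yx}\in[0,1]$ for $x\ne y$. A cascade draws a uniform seed and independent coins $X(x,y)\sim\mathrm{Bernoulli}(p_{xy})$, one for each ordered pair. The seed is infected in round 0. A node $x$ first infected in round $t$ sends a message in round $t+1$ to every $y$ with $X(x,y)=1$. Recipients become infected if they were not already. We write $N$ for the number of nodes infected by round $H$.

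**DEFINITION 2.2. [Historical Data]** The *record* of a cascade consists of its seed and the round, sender and recipient of every message in rounds $1,\dots,T$. The data are the records of $n$ independent cascades on the same network.

**DEFINITION 2.3. [Forecasting]** Fix integers $1\le T<H$ and $r\ge1$, and reals $\beta>r$ and $\kappa\ge2r+3$. For a positive integer $m$, let $\mathcal C(V,m)$ be the class of networks with
$$\mu_r:=E[N^r]\ge m^r\qquad\text{and}\qquad E[N^\beta]\le(\kappa m)^\beta .$$
A forecaster knows these parameters and may be randomized. The sample complexity $n^*(\varepsilon)$ is the least $n$ for which some forecaster achieves $P[|\hat\mu-\mu_r|\le\varepsilon\mu_r]\ge2/3$ on every network in the class.

The class allows power-law sizes, hubs and short cycles. Throughout,
$$M=V/m,\qquad d=\lceil H/(2T)\rceil-1,$$
so that $2dT<H\le2(d+1)T$. Logarithms are natural. Unless stated otherwise, constants depend only on $T,H,r,\beta,\kappa$.

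## 3. ALGORITHM

The algorithm first merges the records into one graph. It then looks for long paths in which consecutive seeds are at most $2T$ apart.

Given a graph and a set $S$ of nodes, call $(u,v)$ *$S$-linked* if there are *relays* $w_1,\dots,w_d\in S$, not necessarily distinct, such that, with $w_0=u$,
$$\operatorname{dist}(w_{i-1},w_i)\le2T\quad(1\le i\le d),\qquad \operatorname{dist}(w_d,v)\le H-2dT .$$
A linked pair is at distance at most $H$. The converse holds if $d=0$ or if $S$ contains all nodes.

**Algorithm 1: Splicing**

**Input:** Records; a density $q\le1/2$; if $d\ge1$, weights $b_0,\dots,b_k$ and densities $\rho_0,\dots,\rho_k\in[0,q]$.

**Output:** A forecast $\hat\mu$ of $\mu_r$.

1. Take $r+2$ disjoint batches of records, with independent Poisson sizes of mean $-V\log(1-q)$. Call their seed sets $A_0,\dots,A_r,R$.
2. Give each of these seeds level 0. Its *owner* is the first record that starts there.
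3. For $t=0,\dots,T-1$, go through the nodes $x$ of level $t$ in a fixed order. For each $y$ such that the pair $\{x,y\}$ is still undecided:
   - declare it an edge if $x$ sent a message to $y$ in the record that owns $x$, and a non-edge otherwise;
   - if it is an edge and $y$ has no level, give $y$ level $t+1$ and the owner of $x$.
4. Give each node of $R$ an independent uniform mark in $[0,q]$. Let $R_\rho$ contain the nodes with mark at most $\rho$.
5. Let $Z(\rho)$ count the tuples $(u,v_1,\dots,v_r)\in A_0\times\dots\times A_r$ in which every $(u,v_i)$ is $R_\rho$-linked. Put $Y(\rho)=Z(\rho)/(q^{r+1}V)$.
6. Return $Y(0)$ if $d=0$, and $\sum_jb_jY(\rho_j)$ otherwise.

Each set in step 1 contains each node independently with probability $q$. If $n\ge20(r+2)qV$, Markov's inequality shows that the records run out with probability at most $1/10$. We analyze the algorithm with an unlimited supply and add this failure probability at the end.

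### 3.1 Choosing the Weights

Let $d\ge1$. Given an integer $\ell\ge1$, put
$$\sigma=q^d,\quad h=\lceil30/\sigma\rceil,\quad k=\ell h,\quad\theta=e^{-\sigma/k},\quad\rho_j=(1-\theta^j)^{1/d}.$$
Then $\rho_j\le q$ for $j\le k$. With $\mathrm{Ch}_h$ the Chebyshev polynomial of the first kind of degree $h$, define the weights by
$$\Phi(y)=\sum_{j=0}^kb_jy^j=\prod_{i=1}^{\ell}\left(\frac{y-\theta^i}{1-\theta^i}\cdot\frac{1-\mathrm{Ch}_h(y)}{h^2(1-y)}\right).$$
We will take $k=O(\log M)$, so the algorithm runs in polynomial time.

## 4. THEORY

**THEOREM 4.1.** *In the setting of Section 2, there are constants $c,\varepsilon_0>0$ such that the following hold whenever $m\ge\log^3M$.*

1. *If $H\le2T$, then for each fixed $\varepsilon\le\varepsilon_0$ and all sufficiently large $M$,*
$$n^*(\varepsilon)=\Theta\big(M^{r/(r+1)}\big),$$
*with constants that may depend on $\varepsilon$.*

2. *If $H>2T$, then uniformly over $M^{-c}\le\varepsilon\le\varepsilon_0$,*
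$$n^*(\varepsilon)=\Theta\left(V\Big(\frac{\log(1/\varepsilon)}{\log M}\Big)^{1/d}\right).$$

*Algorithm 1 attains the upper bounds, and these hold for every $m\ge1$.*

In part 2 we choose $\varepsilon_0$ last. Since $M\ge\varepsilon_0^{-1/c}$, we may assume there too that $M$ is large.

**Roadmap:** Section 4.1 proves the upper bounds and Section 4.2 the lower bounds. Section 4.3 returns to the big data paradox.

### 4.1 Forecasting by Splicing

Different cascades can disagree about the same edge, and their union would have too many edges. The ownership rule removes this difficulty.

**LEMMA 4.1.** *The decisions of step 3 extend to a random graph $G$ in which each pair $\{x,y\}$ is an edge independently with probability $p_{xy}$. The graph $G$ is independent of the batches' seeds and of the marks. Every path of $G$ of length at most $2T$ between two seeds consists of edges declared in step 3.*

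PROOF. Condition on the batch sizes, seeds and marks. By induction, a node of level $t$ is infected by round $t$ in its owner's cascade. Hence all the messages consulted in step 3 are recorded.

Each pair is decided at most once, by a coin attached to that pair. The choice of coin depends only on the coins read earlier, which belong to other pairs. Given the past, each decision is therefore Bernoulli with the correct probability. Decide the remaining pairs with fresh coins. The resulting $G$ has the stated law, whatever we conditioned on.

Step 3 is a breadth-first search of $G$ from the seeds. It finds every edge with an endpoint within distance $T-1$ of a seed. Every edge on a path of length at most $2T$ between seeds has such an endpoint. □

So the links in step 5 may be evaluated in $G$. Let $B(x)$ be the ball of radius $H$ around $x$ in $G$. The same construction with one seed and $H$ rounds shows that $N$ has the law of $|B(u)|$ for uniform $u$.

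Call a tuple $(u,v_1,\dots,v_r)$ *true* if all $v_i\in B(u)$, and *sampled* if it lies in $A_0\times\dots\times A_r$. The expected number of true tuples is $V\mu_r$, and only true tuples are counted. In particular, the forecast is unbiased when $d=0$.

For $d\ge1$, a true tuple may lack relays. The possible relay sets can overlap in any way, but the next lemma shows that this does not matter.

**LEMMA 4.2.** *Let $\mathcal F$ be a nonempty family of nonempty subsets of a finite set, each of size at most $d$. Let $S$ contain each element independently with probability $\rho$, and let $F(\rho)$ be the probability that $S$ contains no member of $\mathcal F$. There is a random integer $K\ge1$, whose law does not depend on $\rho$, such that*
$$F(\rho)=E\big[(1-\rho^d)^K\big]\qquad(0\le\rho\le1).$$

PROOF. Since $F$ is a polynomial, $f(z)=F((1-z)^{1/d})$ is analytic for $|z|<1$. We show by induction on the size of the ground set that its Taylor coefficients are nonnegative. For the induction we also allow the empty family, where $f=1$, and families containing the empty set, where $f=0$. These include the base case.

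Call $x$ pivotal if $S\cup\{x\}$ contains a member of $\mathcal F$ and $S\setminus\{x\}$ does not. Differentiating one coordinate at a time gives Russo's formula, $-F'(\rho)=\sum_xP[x\text{ is pivotal}]$.

Order $\mathcal F$. Split the event that $x$ is pivotal according to the first member $e$ contained in $S\cup\{x\}$, which must contain $x$. This case occurs exactly when $e\setminus\{x\}\subseteq S$ and $S\setminus e$ contains no member of
$$\mathcal F_{x,e}=\{e'\setminus e:\ e'\in\mathcal F,\ x\notin e'\text{ or }e'\text{ precedes }e\}.$$
This is a family of sets of size at most $d$ on a smaller ground set. With $F_{x,e}$ and $f_{x,e}$ defined accordingly,
$$-F'(\rho)=\sum_{e\in\mathcal F}\sum_{x\in e}\rho^{|e|-1}F_{x,e}(\rho),
\qquad
f'(z)=\frac1d\sum_{e\in\mathcal F}\sum_{x\in e}(1-z)^{|e|/d-1}f_{x,e}(z).$$
Since $|e|\le d$, the series of $(1-z)^{|e|/d-1}$ has nonnegative coefficients. So does each $f_{x,e}$, by induction. As $f(0)=F(1)\ge0$, the claim follows.

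Under the hypotheses of the lemma, the coefficients of $f$ sum to $F(0)=1$, and the constant term is $F(1)=0$. They form the law of $K$. □

Thus a pair at distance at most $H$ behaves like a nonempty set whose elements are sampled at rate $\rho^d$. Our weights detect such a set whatever its size.

**LEMMA 4.3.** *We have $\Phi(1)=1$ and $\sum_j|b_j|\le9^k$. For every integer $K\ge1$, we have $|\Phi(\theta^K)|\le e^{-\ell}$.*

PROOF. The identities $\mathrm{Ch}_h(1)=1$ and $\mathrm{Ch}_h'(1)=h^2$ give $\Phi(1)=1$. For $K\le\ell$, the value $\Phi(\theta^K)$ is zero.

For $y\in[-1,\theta^\ell]$ and $i\le\ell$, we have $|y-\theta^i|\le1-y$, $|1-\mathrm{Ch}_h(y)|\le2$ and $1-\theta^i\ge i\sigma/(2k)$. Hence
$$|\Phi(y)|\le\frac1{\ell!}\Big(\frac{4\ell}{h\sigma}\Big)^\ell\le\Big(\frac{4e}{30}\Big)^\ell\le e^{-\ell}.$$
This covers $K>\ell$. It also gives $|\Phi|\le1$ on $[-1/2,1/2]$, since $\theta^\ell\ge1/2$.

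Bernstein's growth inequality says that a polynomial of degree $k$ bounded by 1 on $[-1,1]$ is bounded by $\max_\pm|z\pm\sqrt{z^2-1}|^k$ at every complex $z$. Applied to $\Phi(z/2)$, it gives $|\Phi|\le(2+\sqrt5)^k$ on the unit circle. Cauchy's estimate then gives $\sum_j|b_j|\le(k+1)(2+\sqrt5)^k\le9^k$. □

We can now bound the bias for $d\ge1$. Fix $G$ and a true tuple. For each nonempty $I\subseteq\{1,\dots,r\}$, apply Lemma 4.2 to the relay sets that link $u$ to some $v_i$ with $i\in I$. By inclusion–exclusion, all $r$ pairs are $R_{\rho_j}$-linked with probability
$$1+\sum_{I\ne\emptyset}(-1)^{|I|}E[\theta^{jK_I}].$$
Multiply by $b_j$ and sum over $j$. By Lemma 4.3, the result is within $2^re^{-\ell}$ of 1. Summing over true tuples and averaging over $G$ gives
$$|E[\hat\mu]-\mu_r|\le2^re^{-\ell}\mu_r.\tag{1}$$

The weights are large, so each $Y(\rho_j)$ must be very well concentrated. The danger is that many counted tuples depend on one edge or one relay. Symmetry prevents this.

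**LEMMA 4.4.** *Let $G,A_0,\dots,A_r,R_\rho$ be independent, where each $A_i$ has density $q$ and $R_\rho$ has any density $\rho\in[0,1]$. Put $W=q^{r+1}V\mu_r$. For every network in $\mathcal C(V,m)$ and every $a\ge1$, the count $Z=Z(\rho)$ satisfies*
$$E|Z-EZ|\le CW\left[a^{r-\beta}+\left(\frac{(a+1/(qm))^{r+1}}{M}\right)^{1/3}\right].$$
*The same bound holds if $Z$ counts only the distinct first entries of the counted tuples.*

PROOF. *Large balls.* Put $L=am$ and call $x$ heavy if $|B(x)|>L$. A true tuple is *light* if it has no heavy entry.

A heavy node $x$ is the first entry of $|B(x)|^r$ true tuples. For each $i$, it is also the entry $v_i$ of at most $|B(x)|L^{r-1}\le|B(x)|^r$ true tuples whose first entry is not heavy. So the expected number of sampled true tuples that are not light is at most
$$(r+1)q^{r+1}V\,E[N^r;N>L]\le(r+1)\kappa^\beta a^{r-\beta}W.\tag{2}$$

*Light tuples through a node.* For a node $w$, let $\mathcal T_w$ be the set of light tuples with
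$$\operatorname{dist}(u,w)+\operatorname{dist}(w,v_i)\le H\quad\text{for some }i.$$
Among all entries $v_i$ that occur in such an inequality, let $v^*$ be one closest to $w$. The first entry of every tuple in $\mathcal T_w$ lies in $B(v^*)$, and $v^*$ is not heavy. So the first entry takes at most $L$ values. Given the first entry, each other entry takes at most $L$ values.

Consequently, conditionally on $G$, on $R_\rho$, and on any one specified tuple being sampled, the expected number of sampled tuples in $\mathcal T_w$ is at most
$$D=(1+qL)^{r+1}.$$

*Congestion.* The count $Z$ is a function of independent bits: the edges of $G$ and the memberships in $A_0,\dots,A_r,R_\rho$. A *certificate* for a counted tuple consists of the membership bits of its entries and, for each $i$, the relay bits and edge bits of a walk that realizes the link $(u,v_i)$. It has at most $s=r(H+d+1)+1$ bits, all equal to 1.

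For each light linked tuple, choose its walks and relays as a function of $(G,R_\rho)$ alone. Attach to every bit a node $w$, namely its own node or an endpoint of its edge. A light tuple whose certificate uses that bit lies in $\mathcal T_w$.

Given $\Lambda>0$, call a counted light tuple *congested* if some bit of its certificate is used by more than $\Lambda$ counted light tuples. By Markov's inequality and a union bound, the expected number of congested tuples is at most
$$sDW/\Lambda.\tag{3}$$

*Variance after truncation.* Let $Z^*$ be the largest number of counted tuples that can be given certificates with no bit used more than $\Lambda$ times. For the last claim of the lemma, also require distinct first entries. In both cases $Z-Z^*\ge0$, and $E[Z-Z^*]$ is at most the sum of (2) and (3).

Let $Z^*_\xi$ be the value of $Z^*$ when the bit $\xi$ is set to 0. If an optimal collection uses $\xi$ exactly $t_\xi$ times, then $0\le Z^*-Z^*_\xi\le t_\xi\le\Lambda$ and $\sum_\xi t_\xi\le sZ^*$. Since $Z^*_\xi$ does not depend on $\xi$, the Efron–Stein inequality [2] gives
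$$\operatorname{Var}Z^*\le\sum_\xi E(Z^*-Z^*_\xi)^2\le s\Lambda\,EZ^*\le s\Lambda W.$$
Therefore
$$E|Z-EZ|\le\sqrt{s\Lambda W}+2sDW/\Lambda+2(r+1)\kappa^\beta a^{r-\beta}W.$$
Take $\Lambda=D^{2/3}W^{1/3}$. The lemma follows because $\mu_r\ge m^r$ gives $D/W\le(a+1/(qm))^{r+1}/M$. □

PROOF OF THEOREM 4.1, UPPER BOUNDS. It suffices to choose $q$ so that $E|\hat\mu-\mu_r|\le\varepsilon\mu_r/5$. Then $O(qV)$ records give failure probability at most $1/5+1/10<1/3$.

*Part 1.* The forecast is unbiased. Choose $a$ so that $Ca^{r-\beta}\le\varepsilon/10$, and put $q=b/(mM^{1/(r+1)})$. The second term of Lemma 4.4 contributes a relative error of
$$C\big(aM^{-1/(r+1)}+1/b\big)^{(r+1)/3}.$$
This is at most $\varepsilon/10$ when $b$, and then $M$, are large in terms of $\varepsilon$. Finally, $qV=bM^{r/(r+1)}$.

*Part 2.* Put
$$\alpha=\min\Big\{\frac16,\frac{\beta-r}{2r+2}\Big\},\qquad
\ell=\Big\lceil\log\frac{10\cdot2^r}{\varepsilon}\Big\rceil,\qquad
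q^d=\frac{62\log9}{\alpha}\cdot\frac{\ell}{\log M}.$$
For small $c$ and $\varepsilon_0$ we have $q\le1/2$. Also $k\le31\ell/q^d$, so $9^k\le M^{\alpha/2}$.

Take $a=M^{1/(2r+2)}$. For large $M$ we have $1/(qm)\le\log M\le a$, so Lemma 4.4 gives $E|Y(\rho_j)-EY(\rho_j)|\le C'M^{-\alpha}\mu_r$. Together with (1) and Lemma 4.3,
$$E|\hat\mu-\mu_r|\le\big(\varepsilon/10+C'M^{-\alpha/2}\big)\mu_r.$$
If $c\le\alpha/4$, then $M^{-\alpha/2}\le\varepsilon^2$, and a small $\varepsilon_0$ gives the required bound. □

### 4.2 Limits for Every Forecaster

The lower bounds use only probabilities 0 and 1, so each network is a graph. It consists of as many disjoint *gadgets* of a given size as fit, and the remaining nodes are isolated. Let $J$ be the number of gadgets. We compare two priors, under each of which the gadgets are independent and identically distributed. For one gadget, write $g=\sum_x|B(x)|^r$, summing over its nodes.

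**LEMMA 4.5.** *Let $M$ be large. Suppose that gadgets have between $4m$ and $\kappa m$ nodes, and that at least three quarters of these always have $|B(x)|\ge2m$. Suppose that the prior means of $g$ differ by at least $\Delta m^{r+1}$, where $\Delta\ge C_0(\varepsilon+M^{-1/2})$ for a sufficiently large constant $C_0$. If the two laws of $n$ records are within $1/5$ in total variation, then $n<n^*(\varepsilon)$.*

PROOF. We have $M/(2\kappa)\le J\le M$. At least half of all nodes have $|B(x)|\ge2m$, and always $N\le\kappa m$. So every such network lies in $\mathcal C(V,m)$.

The prior means of $\mu_r$ differ by at least $\Delta m^r/(2\kappa)$. The prior standard deviations are at most $\kappa^{r+1}m^r/\sqrt M$. An accurate forecast errs by at most $\varepsilon(\kappa m)^r$.

Suppose that $n\ge n^*(\varepsilon)$, and compare the forecast with the midpoint of the two means. By Chebyshev's inequality, this test is correct with probability at least $2/3-1/20>3/5$ under each prior. The total variation distance would then exceed $1/5$. □

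Both constructions use *switches*. A switch joins one ordered pair of nodes to another by a perfect matching, which is either straight or crossed.

#### 4.2.1 Up to Twice the Horizon

PROOF OF THEOREM 4.1, LOWER BOUND OF PART 1. Start from a base graph of $r$ cycles of length $2H$ that share one vertex $o$. Let $o_i$ be the vertex opposite $o$ on cycle $i$. Replace each base vertex by a pair of copies and each base edge by a switch. Then replace each copy of $o,o_1,\dots,o_r$ by $m$ nonadjacent twins with the same neighbors. The gadget has $2(r+1)m+4r(H-1)\le\kappa m$ nodes, since $m$ is large.

Let $z_i\in\{0,1\}$ be the parity of the number of crossed switches on cycle $i$. Under prior $t\in\{0,1\}$, the switches are uniform subject to $\sum_iz_i\equiv t\pmod2$.

From a twin of $o$, the two routes of length $H$ around cycle $i$ end at the same copy of $o_i$ if $z_i=0$, and at different copies otherwise. Twins of the same copy are at distance $2\le H$. So a twin of $o$ has $|B|=m(1+r+\sum_iz_i)+O(1)$, and a twin of $o_i$ has $|B|=m(2+z_i)+O(1)$. Both are at least $2m$, and
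$$g=2m^{r+1}\Big[\big(1+r+\textstyle\sum_iz_i\big)^r+\sum_i(2+z_i)^r\Big]+O(m^r).$$
Write the bracket as a multilinear polynomial in the $z_i$. The coefficient of $z_1\cdots z_r$ is at least $r!$. This monomial has mean $2^{1-r}$ under one prior and 0 under the other, while all other monomials have equal means. Thus we may take $\Delta=2^{1-r}$.

Say that a seed *sees* a switch if, in the base graph, it is within distance $T-1$ of an endpoint of that switch. A record depends only on its seed and the switches that the seed sees.

We claim that $r$ seeds cannot see all the switches of a gadget. The switches at $o_i$ are seen only from cycle $i$, and not from $o$. So there would have to be exactly one seed on each cycle. Take the seed closest to $o$. Any switch on its cycle that is seen by another seed is also seen by it. But it sees only $2T<2H$ switches of that cycle. This proves the claim.

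If some switch of a gadget is unseen, the seen switches are independent and uniform under both priors. The total variation distance is therefore at most the probability that some gadget receives $r+1$ seeds, which is at most $J(n/J)^{r+1}$. This is below $1/5$ when $n$ is a small multiple of $M^{r/(r+1)}$. Lemma 4.5 completes the proof. □

#### 4.2.2 Beyond Twice the Horizon

We need two laws that agree in many moments but differ at zero. The next lemma is obtained from Špalek's dual polynomial [18] by convolution.

**LEMMA 4.6.** *For integers $\ell\ge1$ and $h\ge2$, there are laws $\pi_0,\pi_1$ on $\{0,\dots,\ell h^2\}$ with the same first $\ell h$ moments, such that $\pi_0(0)\ge14^{-\ell}$ and $\pi_1(0)=0$.*

PROOF. Let $S=\{2\}\cup\{1,4,\dots,h^2\}$ and $\lambda_s=\prod_{t\in S\setminus\{s\}}(1-s/t)^{-1}$. By Lagrange interpolation, the signed measure $\psi=\delta_0-\sum_{s\in S}\lambda_s\delta_s$ annihilates polynomials of degree at most $h$.

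We have
$$\prod_{i\le h,\ i\ne j}\Big|1-\frac{j^2}{i^2}\Big|=\frac{(h-j)!\,(h+j)!}{2(h!)^2}\ge\frac12 .$$
Hence $|\lambda_{j^2}|\le4/|j^2-2|$, and these bounds sum to less than 8. The product formula for the sine gives $|\lambda_2|\le\pi\sqrt2/|\sin(\pi\sqrt2)|<5$. So $\|\psi\|_1\le14$.

The $\ell$-fold convolution of $\psi$ has mass 1 at zero and norm at most $14^\ell$. It annihilates polynomials of degree at most $\ell h$, because every monomial of such degree in $\ell$ variables has degree at most $h$ in one of them. Normalize its positive and negative parts to obtain $\pi_0$ and $\pi_1$. □

PROOF OF THEOREM 4.1, LOWER BOUND OF PART 2. Put
$$\ell=\lfloor\tfrac16\log(1/\varepsilon)\rfloor,\qquad h=\lceil2\log M/\ell\rceil,\qquad k=\ell h.$$
Then $14^{-\ell}\ge\sqrt\varepsilon$, $k\ge2\log M\ge r+1$, and $\ell h^2=O(\log^2M)$.

*The gadget.* Take two sets $U,U'$ of $2m$ nodes each, and $\ell h^2$ *ladders*. A ladder has a top and a bottom node at each position $1,\dots,H-1$, and consecutive positions are joined by switches. The top node at position 1 is adjacent to all of $U$. The top node at position $H-1$ is adjacent to all of $U'$. Since $m\ge\log^3M$, the gadget has at most $5m$ nodes. Each node of $U\cup U'$ has $|B|\ge2m$.

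For $i=1,\dots,d$, the switch between positions $(2i-1)T$ and $(2i-1)T+1$ is *free*. All other switches are straight. A ladder is *open* if an even number of its free switches are crossed. Exactly then does it give a path from $U$ to $U'$, and that path has length $H$.

Under prior $t$, draw $z\sim\pi_t$ and choose $z$ ladders uniformly to be open. Then choose the free switches uniformly, subject to these statuses.

*The moments differ.* An open ladder consists of a strand attached to both $U$ and $U'$, and an isolated strand. A closed ladder consists of a strand hanging from $U$ and a strand hanging from $U'$. Classify the nodes as belonging to $U$, to $U'$, or to a given position on a given kind of strand.

A pair in $U\times U'$ is within distance $H$ exactly when $z\ge1$. For any other pair, whether it is within distance $H$ depends only on the two classes and on whether the nodes share a strand. Indeed, a path that crosses a third strand already uses $H$ edges to do so.

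The number of nodes in each class is affine in $z$. If we always counted the pairs in $U\times U'$ as within distance $H$, each ball size would be affine in $z$ too. It follows that
$$g=Q(z)-\Gamma\,\mathbf 1\{z=0\},$$
where $Q$ is a polynomial of degree at most $r+1$ and $\Gamma\ge4m(2m)^r$. The priors agree on $E[Q(z)]$, so we may take $\Delta=\sqrt\varepsilon$. This meets the requirement of Lemma 4.5 if $c\le1/2$ and $\varepsilon_0$ is small.

*The data agree.* The $i$-th free switch of a ladder can affect a record only if the seed is one of the $4T$ nodes at positions $(2i-2)T+1,\dots,2iT$ of that ladder. Here we use $2dT\le H-1$. These node sets are disjoint.

Call a ladder *exposed* if each of its $d$ sets contains a seed. On an unexposed ladder, the switches that can affect the records are uniform and independent of the ladder's status.

The statuses of any $k$ ladders have the same joint law under both priors. This holds because, given $z$, the probability that $j$ specified ladders are all open is a polynomial of degree $j$ in $z$. So, given the seeds, the records have the same law under both priors unless some gadget has at least $k$ exposed ladders.

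That event requires $dk$ disjoint sets of size $4T$ to contain seeds. Its probability is at most
$$J\binom{\ell h^2}{k}\Big(\frac{4Tn}{V}\Big)^{dk}\le M\left(eh\Big(\frac{4Tn}{V}\Big)^d\right)^k.$$
If $n\le V/(4T(e^2h)^{1/d})$, this is at most $Me^{-k}\le1/M$. Since $h=\Theta(\log M/\log(1/\varepsilon))$, Lemma 4.5 gives the lower bound. □

### 4.3 The Big Data Paradox Revisited

The paradox in [17] arises when sizes have a power-law tail with finite mean and the number of seeds is proportional to the size of the network. Consider that regime in our setting. Let $P[N>x]\le Cx^{-\beta'}$ with $C$ and $\beta'>1$ fixed, and let $n=\gamma V$ for a small fixed $\gamma>0$.

The upper bound of Theorem 4.1 applies with $r=m=1$, any $\beta\in(1,\beta')$ and a large enough $\kappa$. At every fixed horizon $H>2T$, it gives relative error $V^{-\Omega(\gamma^d)}$ with probability at least $2/3$. So for these processes and records, forecasts beyond $2T$ improve as the network grows.

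The factor of two survives as a jump in cost. If $m\ge\log^3M$, $M\to\infty$ and $n\le V^{1-\eta}$ for a fixed $\eta>0$, no method forecasts accurately on the whole class even one round past $2T$.

## 5. FURTHER RESULTS

### 5.1 Forecasting the Size Distribution

Beyond $2T$, the whole distribution costs no more than the mean, up to a constant factor. We measure error by the Wasserstein distance $W_1$, which is the area between two complementary cumulative distribution functions.

**THEOREM 5.1.** *In the setting of Section 2, let $r=1$, $H>2T$ and $m\ge\log^3M$. Fix $\varepsilon\le\varepsilon_0$ and let $M$ be sufficiently large. Forecasting the law of $N/m$ within $\varepsilon$ in $W_1$, with probability $2/3$ on all of $\mathcal C(V,m)$, takes $\Theta(V/(\log M)^{1/d})$ records. The constants may depend on $\varepsilon$.*

PROOF. Such a forecast gives the mean within $\varepsilon m\le\varepsilon\mu_1$. The lower bound therefore follows from Theorem 4.1.

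The laws on $[0,\infty)$ with $E[X^\beta]\le\kappa^\beta$ form a compact set in $W_1$. The values $E[e^{-jX}]$, $j=1,2,\dots$, are continuous on this set. They determine the law, since they are the moments of a bounded variable. So there are $j_0$ and $\delta>0$ such that two laws in the set are within $\varepsilon$ whenever their first $j_0$ values agree within $2\delta$. It suffices to estimate these values for $X=N/m$ within $\delta$, and to return a law in the set that fits the estimates within $\delta$.

For each $j\le j_0$, draw sets $A_0,A_1$ with density $q_j=1-e^{-j/m}$. Draw the relays with the density $q$ used in the upper bound of part 2, now with a constant $\ell$ such that $e^{-\ell}\le\delta/2$. Merge all these records as in Algorithm 1. Let $Z'(\rho)$ count the nodes of $A_0$ that are $R_\rho$-linked to some node of $A_1$.

Given $G$, the ball $B(u)$ meets $A_1$ with probability $1-e^{-j|B(u)|/m}$. Given $G$ and $A_1$, if they meet, Lemma 4.2 applies to the relay sets that link $u$ to $A_1$. By Lemma 4.3, the statistic
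$$\frac1{q_jV}\sum_ib_iZ'(\rho_i)$$
has mean within $e^{-\ell}$ of $1-E[e^{-jN/m}]$.

We have $1/2\le q_jm\le j$, so $q_j^2V\mu_1\le j\kappa q_jV$. The last claim of Lemma 4.4 bounds the mean absolute deviation of the statistic by $O(j9^kM^{-\alpha})$, which tends to zero. All $j_0$ estimates are therefore accurate with probability tending to one. The expected number of records used is $O(j_0^2M+qV)=O(qV)$, and Markov's inequality turns this into a fixed budget as before. □

### 5.2 Symmetry and Identities Are Needed

In both scenarios below, $m$ and $M$ are large and $\varepsilon$ is a small constant.

**Scenario 1: Directed networks.** Without symmetry, $\Omega(V)$ records are needed for every $H>T$. Take a directed path $x_1\to\dots\to x_{H-1}$ and $4m$ nodes that send nothing. Let every other node send only to $x_1$. In one network $x_{H-1}$ sends to $2m$ of the silent nodes, and in the other to all $4m$. Both networks satisfy the moment conditions, and their values of $\mu_r$ differ by a factor close to $2^r$. Their records differ only when the seed is on the path, which has probability less than $H/V$.

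**Scenario 2: Anonymous records.** If node names are erased separately in each record, no number of records suffices for any $H>T$. The gadget of Section 4.2.1 and its separation of moments require only $H>T$. One seed never sees a whole base cycle, so the switches that it sees can all be made straight by renaming copies. Anonymous records therefore have the same law under both priors.

## 6. RELATED WORK

The question and the factor of two come from Ribeiro et al. [17]. They reduce Poisson forecasting to the set size problem of Murai et al. [14]. Lemma 4.2 supplies a reduction of that kind for network cascades, with sampling rate $\rho^d$. We have not found this lemma in the literature. Splitting on the first satisfied term is a standard device, familiar from Håstad's switching lemma [9].

The closest statistical work concerns unseen species. The Good–Toulmin estimator [7] is stable up to a doubling of the sample, and Orlitsky et al. [15] extend the range to a logarithmic factor. Eriksson [6] treats observations that are sets of bounded size. Valiant and Valiant [19] established the $k/\log k$ law for support size, following the moment-matching bounds of Raskhodnikova et al. [16]. Wu and Yang [20] showed that counting the colors in an urn of $k$ balls within $\varepsilon k$ takes $\Theta(k\log(1/\varepsilon)/\log k)$ samples over a wide range of $\varepsilon$.

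Our rate for $d=1$ has that form, and we follow their general method of discrete polynomial approximation. In these problems a single observation discovers a species. In ours a connection needs $d$ relays together, and different connections share relays and edges.

Klusowski and Wu [13] study the counting of fixed motifs from sampled neighborhoods, with rates that depend on the maximum degree. Path counts do not give cascade sizes, since one node can be reached along arbitrarily many paths. Cheng et al. [5] predict the growth of individual cascades, whereas we forecast population statistics.

Several of our tools are borrowed. Representing a cascade by a random graph is standard [12], and meeting in the middle is the idea behind Harris's duality [8]. Our truncation resembles the Lipschitz extensions used for private subgraph counts [11]. Polynomials that vanish at the first few points of a discrete set and are small on the rest appear in [10, 3]. The use of dual polynomials to build locally indistinguishable laws is developed in [1]. The parity gadgets are in the spirit of [4].

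## 7. CONCLUSIONS

We determined the number of records needed to forecast the size moments of symmetric independent cascades at every fixed horizon beyond the observed one, under a moment condition and for cascades of at least polylogarithmic scale. Twice the observed horizon is a threshold for all forecasters, and it is the first of an infinite sequence at the even multiples of that horizon. Splicing attains the optimal order in every range without learning the transmission probabilities.

The upper bounds use complete message logs, and the constants depend on $T$ and $H$. The corresponding rates for records of infection times alone, and for continuous-time cascades, remain open.
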